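# The likelihood gap between GARCH and Lévy-driven volatility: An order-sharp bound for monotone kernels under diffusion scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayed, Lee and Caron improved the Barndorff-Nielsen–Shephard volatility model by giving it a more flexible Lévy measure, yet its marginal likelihood stayed below that of a GARCH benchmark. We determine how far a change of Lévy measure can go. Consider conditionally Gaussian returns, without drift or leverage, whose variance is a stationary sum of Poisson pulses that do not increase after they appear. Suppose that the data are $n$ returns from a GARCH(1,1) process under Nelson's diffusion scaling, with innovations that have a density and a finite fourth moment. We show that every model in the class, and every Bayesian mixture of such models, loses at least order $\sqrt n$ in log-likelihood. The same bound holds for data from a continuous Itô volatility model whose volatility of volatility is continuous and not constant. For Gaussian GARCH data the order $\sqrt n$ is attained by Ornstein–Uhlenbeck models with gamma or generalised gamma-Pareto marginals, whereas a multiplicative latent volatility loses only $O(1)$.

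## 1 Introduction

Subordinators are a standard ingredient of stochastic volatility models. Barndorff-Nielsen and Shephard (2001) used them to drive an Ornstein–Uhlenbeck (OU) process. That construction has since been extended to superpositions (Barndorff-Nielsen, 2001), trawl processes (Barndorff-Nielsen et al., 2014) and nonparametric priors (Griffin, 2011). Without drift, risk premium or leverage, equally spaced returns take the form
$$
Y_k=\sqrt{V_k}\,\xi_k, \tag{1}
$$
where $V_k$ is the integrated variance over the $k$th interval and the $\xi_k$ are i.i.d. standard normal, independent of $(V_k)$.

Ayed, Lee and Caron (2020) studied (1) with a generalised gamma-Pareto (GGP) Lévy measure, which has separate parameters for the tail and for the jump activity. On each of fifteen stock indices, their OU model has a higher marginal likelihood than the OU model with gamma marginal. On each of them it also falls short of an ARMA-GARCH model, by between 2.7 and 17.7 log-likelihood units on 1,100 returns. Could a better Lévy measure, or more OU components, close the gap?

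We study this question when the data come from the GARCH(1,1) process (Bollerslev, 1986)
$$
Y_k=\sqrt{h_k}\,\varepsilon_k,\qquad h_{k+1}=\omega+\alpha Y_k^2+\beta h_k,\qquad h_1=1. \tag{2}
$$
The innovations $\varepsilon_k$ are i.i.d. with a density, mean zero, unit variance and $\kappa=\mathbb E\varepsilon_k^4<\infty$. For fixed $\theta,t>0$ we use the scaling of Nelson (1990),
$$
\omega=\theta\alpha^2,\qquad \beta=1-\alpha-\omega,\qquad n\ge t\alpha^{-2},\qquad \alpha\to0. \tag{3}
$$
The choice $\alpha=n^{-1/2}$ is the usual diffusion limit, and longer samples are also allowed.

Let $P_n$ be the law of $(Y_1,\dots,Y_n)$, with density $p$. The *likelihood gap* of a model $Q$ with marginal likelihood $q$ is
$$
\mathrm{KL}(P_n\|Q)=\mathbb E_{P_n}\log(p/q).
$$

The usual summaries suggest no obstruction. Squared returns have ARMA(1,1) autocorrelations in both models when fourth moments exist (Barndorff-Nielsen and Shephard, 2001), and a GGP marginal can have any tail exponent. We prove the following under (2) and (3).

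- Every monotone shot-noise model, defined in Section 2.1, has a gap of at least a constant times $n\alpha$. The constant does not depend on the Lévy measure, the kernel, the number of components or the prior (Theorem 3).
- For Gaussian innovations, an OU model with gamma or GGP marginal has a gap $O(n\alpha)$. The order is therefore exact, and further flexibility within the class can only improve the constant (Theorem 4).
- For Gaussian innovations, there is a model of the form (1) with a gap $O(n\alpha^2)$, and a shot-noise model with non-monotone pulses and a gap $O(n\alpha^2+\log n)$ (Proposition 6).

We also obtain a $\sqrt n$ lower bound for data from continuous Itô volatility models with continuous, non-constant volatility of volatility, such as Heston's (Theorem 5).

The lower bounds rest on one property. Except with exponentially small probability, a monotone shot noise cannot rise faster on one set of times than it falls on another. GARCH volatility does so, because its fluctuations in both directions are proportional to its level.

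Section 2 introduces the model class and proves this property. Section 3 derives the bounds on the gap and compares them with earlier work. The appendices contain estimates for the GARCH recursion.

**Notations.** We write $y^+=\max(y,0)$, $\psi(y)=\min(1,y^+)$ and $\chi(y)=\min(1,y^2)$. The $L^2$ norm is $\|\cdot\|_2$. The letter $C$ denotes constants that do not depend on $\alpha$, $n$ or time indices. $\mathrm{Gamma}(a,b)$ has shape $a$ and rate $b$. If $Q$ has a singular part, $q$ is the density of its absolutely continuous part.

## 2 Monotone shot-noise volatility

### 2.1 Definition

A *monotone pulse* is a nonnegative sequence $f=(f_0,f_1,\dots)$ with $f_1\ge f_2\ge\cdots$. The first term $f_0$ is unrestricted, and we set $f_l=0$ for $l<0$.

Let $\pi$ be a $\sigma$-finite measure on monotone pulses. Let $\mathcal N$ be a Poisson process of pairs $(i,f)$ whose intensity is the product of counting measure on $\mathbb Z$ and $\pi$. We say that the pulse $f$ is born at time $i$. For $v\ge0$, a *monotone shot noise* is a sequence
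$$
V_k=v+\sum_{(i,f)\in\mathcal N}f_{k-i} \tag{4}
$$
that is almost surely finite. We denote by $\mathcal M_n$ the set of laws of $(Y_1,\dots,Y_n)$ given by (1) and (4), together with all their mixtures over $(v,\pi)$.

**Examples.** Suppose that the spot variance at time $r$ is $\sum_i g(x_i,r-r_i)$. Here $(r_i,x_i)$ is a time-homogeneous marked Poisson process, and $g(x,\cdot)$ is zero on the negative axis and nonnegative and nonincreasing on the positive axis. Integration over unit intervals gives (4). Hence $\mathcal M_n$ contains:

- stationary OU models driven by any subordinator;
- their finite and infinite superpositions;
- moving averages of a subordinator with any nonincreasing kernel;
- nonnegative trawl processes with monotone trawl.

Pulses of the form $(f_0,0,0,\dots)$ give the exponentiated Lévy model. Both models of Ayed, Lee and Caron are therefore included, for all values of the Lévy parameters, when the drift and premium are zero as in their experiments.

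### 2.2 Properties

**Rises and falls.** Fix an even integer $T$, and call $\{jT+1,\dots,(j+1)T\}$ block $j$. Let $I_j$ be the average of $V_k$ over block $j$, and put $\Delta_j=I_j-I_{j-1}$.

**Proposition 1.** *There is a universal constant $C_0$ with the following property. For every monotone shot noise, all $s,u>0$, and all disjoint deterministic sets $J,J'\subset\mathbb Z$ of the same finite size $N$,*
$$
\Pr\Big(\sum_{j\in J}\chi(\Delta_j/s)\le u,\ \ \sum_{j\in J}\psi(\Delta_j/s)-\sum_{j\in J'}\psi(-\Delta_j/s)\ge C_0u\Big)\le2e^{-u}.
$$

The proof uses a concentration inequality of Wu (2000, Proposition 3.1). Let $G$ be an integrable functional of a Poisson process. Suppose that adding a point $z$ changes $G$ by at most $g(z)$, where $g\le b$ and the integral of $g^2$ against the intensity is at most $a^2$. Then
$$
\Pr(G-\mathbb EG>r)\le\exp\Big\{-\frac r{2b}\log\Big(1+\frac{br}{a^2}\Big)\Big\}. \tag{5}
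$$

**Proof.** By rescaling, take $s=1$. Since $\psi\le\sqrt\chi$, the first condition implies $\sum_J\psi(\Delta_j)\le\sqrt{Nu}$. Taking $C_0\ge22$, we may therefore assume $N\ge480u$. Define
$$
m(f)=\frac1T\sum_{l=0}^Tf_l,\qquad \Lambda=T\int\chi(m(f))\,\pi(df).
$$

A pulse born in block $i$ contributes amounts $r_0,r_1,\dots$ to $I_i,I_{i+1},\dots$. By monotonicity, $0\le r_0\le m$ and $m\ge r_1\ge r_2\ge\dots\ge0$. If the pulse is born in the first half of its block, then $r_0\ge m/2$. Its contribution $x_j$ to $\Delta_j$ thus satisfies
$$
|x_j|\le m,\qquad \sum_j|x_j|\le2m,\qquad x_j\le0\ \text{ unless }j\in\{i,i+1\}. \tag{6}
$$

*Case 1: $N\Lambda\ge480u$.* We show that the first condition is unlikely. Let $\mathcal F_j$ be generated by the pulses born in blocks up to $j$. Then $\Delta_j$ is the sum of an $\mathcal F_{j-1}$-measurable variable and an independent Poisson sum of the terms $r_0$.

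The characteristic function of this Poisson sum at $z$ has modulus $\exp\{-\int(1-\cos zr_0)\}$, where the integral is against the intensity of pulses born in one block. We have
$$
\int_0^1(1-\cos zy)\,dz\ge\chi(y)/7,\qquad \int\chi(r_0)\ge\Lambda/8.
$$
So the modulus is at most $e^{-\Lambda/56}$ for some $z\in[0,1]$. As $1-\cos zy\le2\chi(y)$,
$$
\mathbb E[\chi(\Delta_j)\mid\mathcal F_{j-1}]\ge\tfrac12\big(1-e^{-\Lambda/56}\big)\ge\min(1,\Lambda)/120.
$$
Using $e^{-y}\le1-y/2$ on $[0,1]$ and conditioning successively gives
$$
\Pr\Big(\sum_J\chi(\Delta_j)\le u\Big)\le\exp\{u-N\min(1,\Lambda)/240\}\le e^{-u}.
$$

*Case 2: $N\Lambda<480u$.* We show that the second condition is unlikely. Call a pulse small if $m\le1$ and large otherwise. Let $\Delta'_j$ be the contribution of the small pulses to $\Delta_j$, and put
$$
G=\sum_J\psi(\Delta'_j)-\sum_{J'}\psi(-\Delta'_j),\qquad J^*=\{j,\ j-1:\ j\in J\cup J'\}.
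$$
Let $X$ be the number of large pulses born in the blocks of $J^*$. By (6), $\Delta_j\le\Delta_j'$ for all but at most $2X$ indices of $J\cup J'$. The statistic in the second condition is therefore at most $G+2X$. The variable $X$ is Poisson with mean at most $4N\Lambda\le1920u$, so Chernoff's bound gives $\Pr(X>3841u)\le e^{-u}$.

The small pulses contribute to $V_k$ an almost surely finite Poisson sum of terms bounded by $T$. This sum has a finite mean, so $\mathbb E\Delta'_j=0$ by stationarity. By shift invariance and (6), the integral of $m|x_j|$ over small pulses born at any time is at most $2\Lambda$. Hence $\mathbb E\Delta_j'^2\le2\Lambda$. Since $|\psi(y)-\psi(-y)-y|\le y^2$ and $|J|=|J'|$,
$$
\mathbb EG\le2N\Lambda\le960u.
$$

Adding a small pulse changes $G$ by at most $g=\sum_{J\cup J'}|x_j|\le2m\le2$, and
$$
\int g^2\le2\sum_{J\cup J'}\int m|x_j|\le8N\Lambda\le3840u.
$$
By (5), $\Pr(G-\mathbb EG>1920u)\le e^{-u}$. The claim follows with $C_0=11000$. ∎

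**From volatility to returns.** Proposition 1 has an observable version. Let $A_j$ and $F_j$ be the averages of $Y_k^2$ and $Y_k^4$ over block $j$, and put $D_j=A_j-A_{j-1}$. Let $J,J',J^*$ be as above, with all blocks of $J^*$ inside $\{1,\dots,n\}$. Set $C_1=73C_0+36$. Given $s,u,M>0$, let $\mathcal E(J,J')$ be the event that
$$
\begin{gathered}
\#\{j\in J^*:F_j>M\}\le u,\qquad \sum_J\chi(D_j/s)\le u,\\
\sum_J\psi(D_j/s)-\sum_{J'}\psi(-D_j/s)\ge C_1u.
\end{gathered} \tag{7}
$$

**Proposition 2.** *If $N\{M/(Ts^2)\}^{1/6}\le u$, then $Q(\mathcal E(J,J'))\le3e^{-u}$ for every $Q\in\mathcal M_n$.*

**Proof.** The bound is preserved by mixing, so fix $(v,\pi)$. Conditionally on $(V_k)$, the variables
$$
X_j=\min(1,|A_j-I_j|/s)\,\mathbf 1\{F_j\le M\}
$$
are independent. We first bound their conditional means.

Let $W^2$ be the average of $V_k^2$ over block $j$. If $W=0$, then $X_j=0$. Otherwise $F_j=W^2\sum_kp_k\xi_k^4$ for some probability weights $p_k$. If $F_j\le M$, the indices with $\xi_k^4\le2M/W^2$ have total weight at least $1/2$. By Markov's inequality,
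$$
\Pr(F_j\le M\mid V)\le2\Pr(\xi_1^4\le2M/W^2\mid V)\le2M^{1/4}W^{-1/2}.
$$
Also, $A_j-I_j$ is conditionally centred with variance $2W^2/T$. Using $\min(x,y)\le x^{1/3}y^{2/3}$,
$$
\mathbb E[X_j\mid V]\le\min\Big(\frac{\sqrt2\,W}{s\sqrt T},\ \frac{2M^{1/4}}{W^{1/2}}\Big)\le2\Big(\frac M{Ts^2}\Big)^{1/6}.
$$

As $|J^*|\le4N$, Chernoff's bound shows that $\sum_{J^*}X_j\le17u$ outside an event of probability $e^{-u}$. If this inequality and (7) both hold, then
$$
\sum_{J\cup J'}\min(1,|D_j-\Delta_j|/s)\le36u.
$$
The functions $\chi$ and $\psi$ take values in $[0,1]$ and have Lipschitz constants $2$ and $1$. So the event of Proposition 1 occurs with $73u$ in place of $u$. ∎

## 3 The likelihood gap

### 3.1 Lower bound for GARCH returns

**Theorem 3.** *Assume (2) and (3). For every $\delta\in(0,1)$ there is $c_0>0$ such that, for all small enough $\alpha$ and all $n\ge t\alpha^{-2}$, some set $\mathcal E\subset\mathbb R^n$ satisfies*
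$$
P_n(\mathcal E)\ge1-\delta,\qquad \sup_{Q\in\mathcal M_n}Q(\mathcal E)\le e^{-c_0n\alpha}. \tag{8}
$$
*Consequently, every $Q\in\mathcal M_n$ satisfies*
$$
\begin{gathered}
\mathrm{KL}(P_n\|Q)\ge(1-\delta)c_0n\alpha-\log2,\\
P_n\big(\log(p/q)\ge c_0n\alpha/2\big)\ge1-\delta-e^{-c_0n\alpha/2}.
\end{gathered}
$$
*The constant $c_0$ and the threshold on $\alpha$ depend only on $\delta,\theta,t$ and the innovation law.*

**Proof.** *Step 1: segments.* For a constant $K\ge1$ chosen below, set
$$
T=2\lceil K/(2\alpha)\rceil,\qquad a=\alpha\sqrt T,\qquad w=\lfloor(t\alpha^{-2}/T-1)/2\rfloor. \tag{9}
$$
Cut the sample into $S=\lfloor n/((2w+1)T)\rfloor\ge1$ consecutive segments of $2w+1$ blocks, and discard the remainder. In each segment, set aside the first block and divide the others into a first and a second half of $w$ blocks.

Lemma 8 in Appendix B describes one segment as $\alpha\to0$. Along subsequences, its volatility converges in law to
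$$
H_r=\Gamma_r\Big(H_0+\theta\int_0^r\Gamma_z^{-1}dz\Big),\qquad
\Gamma_r=e^{\sqrt{\kappa-1}\,B_r-(\theta+(\kappa-1)/2)r}, \tag{10}
$$
for $0\le r\le t$. Here $B$ is a Brownian motion independent of $H_0\ge0$, and $\mathbb EH_0\le1$.

Jointly with this, for bounded Lipschitz $g$, the average of $g(D_j/a)$ over either half converges to the average of $\bar g(H_r)$ over the corresponding half of $[0,t]$. The function $\bar g$ is given by $\bar g(x)=\mathbb Eg(\varsigma xZ)$, with $Z$ standard normal. For every $K\ge1$, the constant $\varsigma$ lies in $[\varsigma_0,2\varsigma_0]$, where $\varsigma_0^2=2(\kappa-1)/3>0$.

*Step 2: the halves have different levels.* Let $\bar H_1$ and $\bar H_2$ be the averages of $H$ over the two halves of $[0,t]$. Condition on $H_0$, on $B$ over $[0,t/2]$, and on the Brownian bridge over $[t/2,t]$. Then $\bar H_1$ is fixed, while (10) shows that $\bar H_2$ is strictly increasing in the Gaussian variable $B_t-B_{t/2}$. Thus $\bar H_1\ne\bar H_2$ almost surely.

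The difference $\bar H_1-\bar H_2$ is continuous in $H_0$. Hence $\Pr(|\bar H_1-\bar H_2|\le b\mid H_0=x)$ is upper semicontinuous in $x$. By Dini's theorem it tends to zero uniformly on compact sets as $b\downarrow0$. Since $\mathbb EH_0\le1$, there are $L,b>0$, independent of $K$ and of the law of $H_0$, such that
$$
\Pr\Big(\sup_rH_r<L,\ |\bar H_1-\bar H_2|>b\Big)\ge1-\delta/4. \tag{11}
$$

*Step 3: constants.* Put
$$
s=Ra,\qquad M=2\kappa L^2,\qquad u_0=5\varsigma_0^2L^2/R^2.
$$
First choose $R$ so large that
$$
\frac{b\varsigma_0}{\sqrt{2\pi}\,R}>(C_1+1)u_0.
$$
Then choose $K$ so large that $\{M/(R^2K^2)\}^{1/6}\le u_0$. As $Ts^2\ge R^2K^2$, Proposition 2 applies for every $N$ with $u=u_0N$.

Call a segment *good* if (7) holds with $u=u_0w$ when $J,J'$ are its two halves, in one of the two orders. On the event in (11), take for $J$ the half with the larger average level. We check the three conditions in the limit.

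1. When $h_k<L$ throughout the segment, $F_j>M$ requires the block average of $\varepsilon_k^4$ to exceed $2\kappa$. By the law of large numbers, the proportion of such blocks tends to zero in probability.
2. The limiting average of $\chi(D_j/s)$ is at most $4\varsigma_0^2L^2/R^2<u_0$.
3. Since $0\le y^+-\psi(y)\le y^2$ and $Z$ is symmetric, the limit of the third statistic divided by $w$ is at least $b\varsigma_0/(\sqrt{2\pi}R)-u_0>C_1u_0$.

These inequalities are strict. The portmanteau theorem, applied along subsequences, shows that for all small $\alpha$ each segment is good with probability at least $1-\delta/2$, whatever its position.

*Step 4: union bound.* Let $\mathcal E$ be the event that at least half of the segments are good. Markov's inequality gives $P_n(\mathcal E)\ge1-\delta$.

On $\mathcal E$, choose $\lceil S/2\rceil$ good segments and add their inequalities (7). This shows that $\mathcal E(J,J')$ occurs, with $N=w\lceil S/2\rceil$ and $u=u_0N$, for one of at most $3^S$ deterministic pairs $(J,J')$. Since $w\to\infty$, Proposition 2 gives, for small $\alpha$,
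$$
Q(\mathcal E)\le3^{S+1}e^{-u_0wS/2}\le e^{-u_0wS/4}.
$$
Finally $wS\ge n/(6T)$ and $T\le2K/\alpha$, which proves (8).

The data-processing inequality gives $\mathrm{KL}(P_n\|Q)\ge P_n(\mathcal E)\log(1/Q(\mathcal E))-\log2$. The last assertion follows from $P_n(\mathcal E\cap\{p<e^xq\})\le e^xQ(\mathcal E)$. ∎

### 3.2 Ornstein–Uhlenbeck model with GGP marginal

We now use the model with jump-activity parameter $\sigma=0$ that Ayed, Lee and Caron fitted to the index data. Its spot variance $V(r)$ is stationary, decays exponentially at rate $\lambda$, and jumps at rate $\eta\lambda$. Each jump is the product of an exponential variable of rate $c$ and an independent variable $U$ with $\Pr(U>x)=x^{-\tau}$ for $x\ge1$. The integrated variances are $V_k=\int_{k-1}^kV(r)\,dr$.

We allow $\tau=\infty$, meaning $U=1$, which is the model with gamma marginal. In all cases $cV(0)$ is distributed as the value at time $\eta$ of a fixed subordinator with mean $\mathbb EU$ per unit time.

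**Theorem 4.** *Assume (2) and (3) with Gaussian innovations, and fix $\tau\in(1,\infty]$. Put $d=\sqrt\alpha$ and $T=\lceil1/\alpha\rceil$. Let $Q$ be the OU model above with*
$$
\lambda=2d/T,\qquad\eta=1/(2d),\qquad c=\mathbb EU/d.
$$
*For all small $\alpha$ and all $n\ge t\alpha^{-2}$, we have $\mathrm{KL}(P_n\|Q)\le Cn\alpha$, where $C$ depends only on $\theta,t,\tau$. Together with Theorem 3, this gives*
$$
\inf_{Q\in\mathcal M_n}\mathrm{KL}(P_n\|Q)\asymp n\alpha.
$$

**Proof.** We construct a law for the latent path that follows the GARCH volatility, and bound the cost of doing so.

*Step 1: the tracking law.* Let $N=\lceil n/T\rceil$. For $0\le j<N$, identify block $j$ with the interval $(jT,(j+1)T]$, and put $\hat h_j=h_{jT+1}$. Define
$$
\ell_{-1}=\tfrac14,\qquad\ell_0=1,\qquad\ell_j=\max(\hat h_j,\ e^{-d}\ell_{j-1})\quad(j\ge1).
$$
Thus $\ell_j$ depends only on $Y_1,\dots,Y_{jT}$.

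Let $\mathsf L$ be the law of the OU path. Given the data $y$, define $\mathsf L_y$ by successive conditioning. First condition on $V(0)\in[1/4,3/4]$. This event has probability at least $1/2$ for small $\alpha$, because $V(0)\to1/2$ by the law of large numbers. Then, given the path up to time $jT$, condition on the event that block $j$ contains exactly one jump and
$$
V((j+1)T)\in[\ell_j,\ e^d\ell_j].
$$

At the start of block $j$ we have $V(jT)\ge\ell_{j-1}$ and $e^{-2d}V(jT)\le\ell_j$. Whatever the jump time, the admissible jump sizes therefore form an interval of length at least $d\ell_j$ inside $[0,\ e^{3d}\ell_j-\ell_{j-1}]$.

The jump density is $\mathbb E[(c/U)e^{-cx/U}]\ge(c/2)e^{-cx}$. Since $\eta\lambda T=1$ and $cd\ge1$, the conditioning event has probability at least
$$
(2e)^{-1}\ell_j\exp\{-c(e^{3d}\ell_j-\ell_{j-1})\}.
$$
Take logarithms, telescope the sum, and use $-\log\ell_j\le1/\hat h_j$. This gives
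$$
\mathrm{KL}(\mathsf L_y\|\mathsf L)\le c\,\ell_{N-1}+C\sum_{j<N}(1+\ell_j+1/\hat h_j). \tag{12}
$$

We have
$$
\ell_j-\hat h_j\le e^{-d}(\ell_{j-1}-\hat h_{j-1})+|\hat h_j-\hat h_{j-1}|\qquad(j\ge1).
$$
Lemma 7(a) gives $\mathbb E\hat h_j=1$ and $\mathbb E|\hat h_j-\hat h_{j-1}|\le Cd$, so $\mathbb E\ell_j\le C$. By Lemma 7(c), the expectation of (12) is at most $C(1/d+N)\le Cn\alpha$.

*Step 2: the variational bound.* Write $\phi_v$ for the centred normal density with variance $v$. By Jensen's inequality,
$$
\log q(y)\ge\mathbb E_{\mathsf L_y}\sum_{k\le n}\log\phi_{V_k}(y_k)-\mathrm{KL}(\mathsf L_y\|\mathsf L).
$$
Draw $Y$ from $P_n$, and then draw the path from $\mathsf L_Y$. The path up to the end of block $j$ uses only $\ell_0,\dots,\ell_j$. Hence $(h_k,V_k)$ is independent of $\varepsilon_k$. With $x_k=\log(h_k/V_k)$, we obtain
$$
\mathrm{KL}(P_n\|Q)\le Cn\alpha+\tfrac12\sum_{k\le n}\mathbb E(e^{x_k}-1-x_k). \tag{13}
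$$

*Step 3: the tracking error.* Throughout block $j$,
$$
e^{-2d}\ell_{j-1}\le V(r)\le e^{3d}\ell_j.
$$
In block $0$, each term of (13) is bounded, by Lemma 7. That block contributes at most $CT\le Cn\alpha$.

For $k$ in block $j\ge1$, use
$$
e^x-1-x\le\{(e^x-1)^+\}^2+\{(-x)^+\}^2.
$$
We have $e^{x_k}\le e^{2d}h_k/\hat h_{j-1}$. By (14) and Lemma 7(a) and (c), $\|h_k/\hat h_{j-1}-1\|_2\le Cd$. The first square therefore has mean $O(\alpha)$.

For the second square, $-x_k\le3d+\Xi$, where
$$
\Xi=\max_{0\le i\le j}\{\log(\hat h_{j-i}/h_k)-id\}.
$$
By (14), $h_k/\hat h_{j-i}$ is at least a product of at most $(i+1)T$ independent factors $\rho_l$. Lemma 7(b), with exponent $\gamma/d$, gives
$$
\mathbb Ee^{\gamma\Xi/d}\le\sum_{i\ge0}\exp\{C\gamma^2\alpha T(i+1)-\gamma i\}.
$$
As $\alpha T\le2$, this sum is bounded for a small fixed $\gamma>0$. Hence $\mathbb E(\Xi^+)^2\le Cd^2$. Each remaining term of (13) is thus $O(\alpha)$. ∎

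### 3.3 Generalisations

#### 3.3.1 Data from a diffusion model

The lower bound does not depend on feedback from returns to volatility. Suppose that, on $[0,1]$,
$$
dX_r=\sqrt{v_r}\,dW_r,\qquad dv_r=\mu_r\,dr+\gamma_r\,dB_r.
$$
Here $v\ge0$, the processes $\mu$ and $\gamma$ are continuous and adapted, and $W,B$ are possibly correlated Brownian motions for a common filtration. Let $P_n'$ be the law of the returns $Y_k=\sqrt n\,(X_{k/n}-X_{(k-1)/n})$, $k\le n$.

**Theorem 5.** *Suppose that, almost surely, $|\gamma|$ is not constant on $[0,1]$. For every $\delta\in(0,1)$ there is $c_0>0$ such that, for all large $n$, some set $\mathcal E$ satisfies*
$$
P'_n(\mathcal E)\ge1-\delta,\qquad\sup_{Q\in\mathcal M_n}Q(\mathcal E)\le e^{-c_0\sqrt n}.
$$
*In particular, $\liminf_n n^{-1/2}\inf_{Q\in\mathcal M_n}\mathrm{KL}(P_n'\|Q)>0$.*

This applies to Heston's model, although its stationary variance process has the same marginal law and autocorrelations as a gamma OU process.

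**Proof.** By localisation, at a cost of $\delta/5$ in probability, assume that $v,|\mu|,|\gamma|\le L$. By continuity, there are an integer $m$ and $b>0$ with the following property. With probability at least $1-\delta/5$, the averages of $|\gamma|$ over two of the $m$ equal subintervals of $[0,1]$ differ by more than $b$.

Put $\alpha=n^{-1/2}$ and define $T,a$ by (9), so that a block has duration $a^2$. Let $I_j$ now denote the average of $v$ over block $j$. The variables $Y_k^2-n\int_{(k-1)/n}^{k/n}v_r\,dr$ are martingale differences, and $\mathbb EY_k^4\le CL^2$. Therefore
$$
\mathbb EF_j\le CL^2,\qquad\mathbb E|A_j-I_j|/a\le CL/K,
$$
with $C$ universal.

Next, $I_j-I_{j-1}$ is the integral against $dv$ of the tent function of height one supported on blocks $j-1$ and $j$. Let $r_j$ be the left end of this support. By continuity of $\gamma$,
$$
(I_j-I_{j-1})/a=\gamma_{r_j}G_j+o(1)\quad\text{in }L^1,\text{ uniformly in }j.
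$$
Here $G_j$ is centred normal with variance $2/3$ and is independent of the past at time $r_j$.

In each subinterval take $N\sim n/(mT)$ consecutive blocks, omitting block $0$. Let $g$ be bounded and Lipschitz. Apply the martingale law of large numbers to even and odd $j$ separately. The average of $g(\gamma_{r_j}G_j)$ over these blocks then converges in probability to the average of $\bar g(|\gamma_r|)$ over the subinterval, where $\bar g(x)=\mathbb Eg(xG_1)$.

Choose $R$, $s$ and $u_0$ as in Step 3 of the proof of Theorem 3, with $\varsigma_0^2=2/3$, and let $u=u_0N$. For a suitable ordered pair of subintervals, the last two inequalities of (7) hold in the limit with $\gamma_{r_j}G_j$ in place of $D_j/a$. After division by $N$, they hold with a positive margin that does not depend on $K$.

By Markov's inequality, choose $M$ so that the first inequality of (7) holds for all pairs with probability at least $1-\delta/5$. Finally, choose $K$ so large that Proposition 2 applies and that, with probability at least $1-\delta/5$, the averaged errors of mean $O(L/K)$ stay below half the margin.

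The union of $\mathcal E(J,J')$ over the ordered pairs has $P'_n$-probability at least $1-\delta$ for large $n$. Its $Q$-probability is at most $3m^2e^{-u_0N}$, and $N\asymp\sqrt n$. ∎

#### 3.3.2 Other latent volatilities

The loss in Theorem 3 is not forced by the independence of $V$ and $\xi$, nor by infinite divisibility.

**Proposition 6.** *Assume (2) and (3) with Gaussian innovations, and let $\alpha$ be small enough.*

*(a) There is a model $Q^*$ of the form (1), with Markov volatility, such that $\mathrm{KL}(P_n\|Q^*)\le Cn\alpha^2$.*

*(b) There is a model $Q$ of the form (1) and (4), with nonnegative pulses that need not be monotone, such that $\mathrm{KL}(P_n\|Q)\le Cn\alpha^2+2+\log n$.*

**Proof.** (a) We use the beta-gamma construction of Smith and Miller (1986), which underlies the local scale model of Shephard (1994). Let $\nu=2+\beta/\alpha$ and $1/V_1\sim\mathrm{Gamma}(\nu/2,(\nu-2)/2)$. Put $V_{k+1}=\beta V_k/U_k$, with independent $U_k\sim\mathrm{Beta}(\nu/2,1/2)$.

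By conjugacy and induction, $1/V_k$ given the earlier returns has law $\mathrm{Gamma}(\nu/2,(\nu-2)g_k/2)$, where
$$
g_1=1,\qquad g_{k+1}=\beta g_k+\alpha Y_k^2.
$$
So the predictive density of $Y_k/\sqrt{g_k}$ is the unit-variance Student density
$$
t_\nu(x)=c_\nu\{1+x^2/(\nu-2)\}^{-(\nu+1)/2}.
$$
Stirling's formula gives $\log(\sqrt{2\pi}\,c_\nu)=3/(4\nu)+O(\nu^{-2})$. Combined with $\log(1+y)\le y-y^2/2+y^3/3$, it yields $\mathrm{KL}(\phi_1\|t_\nu)=O(\nu^{-2})=O(\alpha^2)$.

Under $P_n$ we have $0\le h_k-g_k\le\omega/(1-\beta)\le\theta\alpha$. Put $r=h_k/g_k\ge1$. The conditional divergence at step $k$ is at most
$$
\mathrm{KL}(\phi_1\|t_\nu)-\tfrac12\log r+\frac{\nu+1}{2(\nu-2)}(r-1)\le C\{\alpha^2+(r-1)^2\}\le C\alpha^2(1+g_k^{-2}).
$$

It remains to bound $\mathbb Eg_k^{-2}$. On $\{h_k\ge2\theta\alpha\}$ we have $g_k\ge h_k/2$, and Lemma 7(c) applies. By the same lemma, the complementary event has probability $O(\alpha^{12})$. Moreover, $g_k\ge\beta^9\alpha\omega\sum_{i=1}^9\varepsilon_{k-i}^2$ for $k>9$, and $g_k\ge\beta^9$ otherwise. Hence $\mathbb Eg_k^{-4}=O(\alpha^{-12})$, and the Cauchy–Schwarz inequality gives $\mathbb Eg_k^{-2}\le C$.

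(b) Take $v=0$, and let $\pi$ be $1/n$ times the law of $(V_1,\dots,V_n,0,0,\dots)$ in model (a). With probability at least $e^{-2}/n$, one pulse is born at time $1$ and no other is born in $\{2-n,\dots,n\}$. Hence $Q\ge e^{-2}Q^*/n$. ∎

### 3.4 Comparison to other results and discussion

Table 1 summarises the bounds in the diffusion limit.

**Table 1.** Smallest likelihood gap for Gaussian GARCH data with $\alpha=n^{-1/2}$.

| Volatility in model (1) | Smallest gap |
|---|---|
| OU with gamma marginal | order $\sqrt n$ |
| OU with GGP marginal ($\sigma=0$, fixed $\tau>1$) | order $\sqrt n$ |
| All monotone shot noises, with any prior | order $\sqrt n$ |
| Shot noise with arbitrary nonnegative pulses | $O(\log n)$ |
| Beta-gamma multiplicative random walk | $O(1)$ |

**Comparison to Ayed, Lee and Caron.** Their comparison with GARCH is empirical and concerns two parametric families. Theorem 3 also covers the infinite-activity OU models with $\sigma>0$, which they did not fit, and their more general subordinators. Theorem 4 shows that the family they fitted already has the best order in $\mathcal M_n$. Our results are asymptotic and assume a data-generating process, so they do not predict the differences in their tables.

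**GARCH and stochastic volatility.** Wang (2002) proved that GARCH and its diffusion limit are not asymptotically equivalent experiments. Brown, Wang and Zhao (2003) recovered equivalence at lower sampling frequencies, and Buchmann and Müller (2012) studied jump limits. These results compare specified parametric families. Klüppelberg, Lindner and Maller (2006) compared moments and tails of OU models with those of a continuous-time GARCH process. We know of no earlier bound on the likelihood gap that is uniform over Lévy measures, even for a single OU component.

**Origin of the tools.** Differences of local variance estimates over about $\sqrt n$ returns are standard in the estimation of volatility of volatility; see Vetter (2015), who also tests its functional form. An effective sample size of $\sqrt n$ underlies the estimation rate of Hoffmann (2002). Case 1 of Proposition 1 uses the classical characteristic-function approach to anti-concentration (Esseen, 1968). The new ingredients are the comparison of rises with falls, which removes all assumptions on the Lévy measure, and the tracking construction of Theorem 4.

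**Limitations.** We identify the order of the gap but not its constant. The upper bounds require Gaussian GARCH innovations. The class $\mathcal M_n$ excludes drift, leverage, hump-shaped kernels and jump intensities that depend on the current volatility.

## Appendix A. Useful estimates

Assume (2) and (3). Put $\zeta_k=\varepsilon_k^2-1$ and $\rho_k=\beta+\alpha\varepsilon_k^2=1-\omega+\alpha\zeta_k$. Let $\Pi_{k,i}=\rho_k\cdots\rho_{k+i-1}$, with $\Pi_{k,0}=1$. Iterating $h_{k+1}=\rho_kh_k+\omega$ gives
$$
h_{k+i}=h_k\Pi_{k,i}+\Omega_{k,i},\qquad\Omega_{k,i}=\omega\sum_{l=1}^i\Pi_{k+l,i-l}. \tag{14}
$$
Both $\Pi_{k,i}$ and $\Omega_{k,i}$ are independent of $(\varepsilon_l)_{l<k}$.

**Lemma 7.** *The following hold for small $\alpha$, uniformly in $k$.*

*(a) $\mathbb Eh_k=1$. For fixed $K'$ and $i\le K'/\alpha$,*
$$
\|\Pi_{k,i}-1\|_2\le C\sqrt\alpha,\qquad
\Big\|\Pi_{k,i}-1-\alpha\sum_{l=0}^{i-1}\zeta_{k+l}\Big\|_2+\|\Omega_{k,i}\|_2\le C\alpha.
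$$

*(b) $\mathbb E\rho_k^{-p}\le\exp(Cp^2\alpha^2)$ for $1\le p\le1/\alpha$.*

*(c) $\mathbb Eh_k^{-p}\le C_p$ for each fixed $p\ge1$.*

**Proof.** (a) We have $\mathbb E\rho_k=1-\omega$ and $\mathbb E\rho_k^2=1+O(\alpha^2)$. These give $\mathbb Eh_k=1$, $\mathbb E(\Pi_{k,i}-1)^2=O(i\alpha^2)$ and $\|\Omega_{k,i}\|_2\le Ci\omega$. The remaining variable equals
$$
\sum_{l<i}\{\alpha(\Pi_{k,l}-1)\zeta_{k+l}-\omega\Pi_{k,l}\}.
$$
Its norm is $O(\alpha)$, because the first terms are orthogonal.

(b) For small $\alpha$ we have $\rho_k\ge1-2\alpha\ge1/2$, so $z=-p\log\rho_k\le4$. Hence $e^z\le1+z+Cz^2$. For $\rho\ge1/2$,
$$
-\log\rho\le1-\rho+(1-\rho)^2,\qquad|\log\rho|\le2|\rho-1|.
$$
So $\mathbb Ez\le Cp\alpha^2$ and $\mathbb Ez^2\le Cp^2\alpha^2$.

(c) Let $m=\lceil\alpha^{-2}\rceil$. For $k\le m$, use $h_k\ge\Pi_{1,k-1}$ and (b). For $k>m$, (14) gives $h_k\ge\theta m^{-1}\sum_{i<m}\Pi_{k-i,i}$. Apply Jensen's inequality and (b). ∎

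## Appendix B. Limit of the block statistics

**Lemma 8.** *Fix $K\ge1$ and use (9). Take any sequence $\alpha\to0$ and any one segment for each $\alpha$. Along a subsequence, the volatility in that segment, with time multiplied by $\alpha^2$, converges in law in the uniform norm to a process (10) with $\mathbb EH_0\le1$.*

*Jointly, for any finite family of bounded Lipschitz functions $g$, the average of $g(D_j/a)$ over each half converges to the average of $\bar g(H_r)$ over the corresponding half of $[0,t]$. Here*
$$
\bar g(x)=\mathbb Eg(\varsigma xZ),\qquad\varsigma^2=(\kappa-1)(2/3+2/K^2).
$$

**Proof.** The first assertion is the diffusion limit of Nelson (1990), and we recall the argument. The initial values have mean one, so they converge in law along a subsequence, and $\mathbb EH_0\le1$ by Fatou's lemma. The variables $\log\rho_k$ have mean $-(\theta+(\kappa-1)/2)\alpha^2+o(\alpha^2)$ and variance $(\kappa-1)\alpha^2+o(\alpha^2)$, and they satisfy Lindeberg's condition. Their products therefore converge to $\Gamma$ by the invariance principle. Now apply the continuous mapping theorem to
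$$
h_{k+i}=\Pi_{k,i}\Big(h_k+\omega\sum_{l=1}^i\Pi_{k,l}^{-1}\Big).
$$

For the second assertion, let $k_j$ be the first index of block $j-1$. Put $e_l=-1$ for $1\le l\le T$ and $e_l=1$ for $T<l\le2T$. Then
$$
D_j=\frac1T\sum_{l=1}^{2T}e_l\,h_{k_j+l-1}+\frac1T\sum_{l=1}^{2T}e_l\,h_{k_j+l-1}\,\zeta_{k_j+l-1}.
$$
In the first sum, use (14) and the linear approximation in Lemma 7(a). In the second, replace $h_{k_j+l-1}$ by $h_{k_j}$ and use orthogonality. Conditionally on $h_{k_j}$, each error has $L^2$ norm at most $C\alpha(1+h_{k_j})$. Since $a\asymp\sqrt\alpha$,
$$
\mathbb E|D_j/a-h_{k_j}G_j|\le C\sqrt\alpha,
$$
where
$$
G_j=\frac1{\sqrt T}\sum_{l=1}^{2T}\Big(\frac{\min(l,2T-l)}T+\frac{e_l}{\alpha T}\Big)\zeta_{k_j+l-1}.
$$

The weights tend to zero uniformly, and their squares sum to $2/3+2/K^2+o(1)$. So $G_j$ converges in law to $\varsigma Z$, and $\bar g_\alpha(x)=\mathbb Eg(xG_j)$ converges to $\bar g(x)$ locally uniformly.

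Along even $j$, and along odd $j$, the variables $g(h_{k_j}G_j)-\bar g_\alpha(h_{k_j})$ are bounded martingale differences. Their average over a half is therefore $O(w^{-1/2})$ in $L^2$. The average of $\bar g_\alpha(h_{k_j})$ is a Riemann sum, which converges by the first assertion. ∎
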